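# ℓ₁-norm Nearest Neighbor Search with Optimal Failure Probability Using a Guided Partition Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized partition tree answers a nearest neighbor query by scanning one leaf of at most $n_0$ points. For the $\ell_1$ norm, the known bounds on its failure probability add up square roots of distance ratios over all levels of the tree. We give a tree with the same order of space and query time whose failure probability is at most $2\max_{m>k}(r_1/r_m)\ln(4m/k)$, where $r_m$ is the distance from the query to its $m$-th nearest neighbor and $k=\lceil n_0/6\rceil$. On every input, this is at most a constant times the square of the previous bound. For doubling measures of dimension $d_0$, the failure probability drops from $O((d_0+\ln n_0)n_0^{-1/(2d_0)})$ to $O(d_0n_0^{-1/d_0})$. We prove matching lower bounds for all shallow trees whose splitting rules have short descriptions. The upper bound extends to $\ell_p$ for $1<p\le2$, and also improves the known Euclidean guarantee.

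*Keywords:* Nearest Neighbor Search, Randomized Partition Tree, Random Cuts, Lower Bounds.

## 1 Introduction

Partition trees are among the simplest data structures for nearest neighbor search. A set of $n$ points in $\mathbb R^d$ is split recursively until no cell holds more than $n_0$ points, and a query is compared only with the points of its own cell. If the splits are balanced, this takes $O(nd)$ space and $O(d\log n+dn_0)$ time. The search fails when a split separates the query from its nearest neighbor. We ask how unlikely this can be made.

Let $r_1\le\dots\le r_n$ be the distances from the query to the data. For the $\ell_2$ norm, Dasgupta and Sinha [9] bounded the failure probability of random projection (RP) trees by summing $\Phi_m\ln(2e/\Phi_m)$ over the cell sizes $m=n,\frac34n,\dots,n_0$, where $\Phi_m=\frac1m\sum_{j=2}^m r_1/r_j$. For the $\ell_1$ norm, Sinha [18] used Cauchy projections and gave the bound
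$$\frac85\sum_{m=n,\frac34n,\dots,n_0}\tilde\Phi_m\ln\frac{5e}{4\tilde\Phi_m},\qquad \tilde\Phi_m=\frac1m\sum_{j=1}^m\sqrt{r_1/r_j}.\tag{1}$$
Wang and Dasgupta [19] embed $\ell_1$ into squared $\ell_2$. Combined with [9], this leads to the same square roots. More recent work treats $k$-d trees under distributional assumptions [7], and trees learned from sample queries when a perfect halfspace tree exists [14]. We know of no improvement on the order of (1) for arbitrary data and queries.

In this paper we remove both the square root and the sum over levels. Our tree fails with probability at most
$$2\max_{m>k}\frac{r_1}{r_m}\ln\frac{4m}{k},\qquad k=\lceil n_0/6\rceil .$$
The factor 2 can be brought arbitrarily close to 1 by enlarging the constant inside the logarithm. For trees with short root-to-leaf descriptions, we show that this order is optimal and that the leading constant is within a factor $\ln4<1.39$ of optimal. The resulting rate for doubling measures is optimal as well. These lower bounds concern search in a single leaf. They do not apply to forests or to structures that explore many branches, such as cover trees [8]. We also sharpen (1) for the Cauchy tree itself, and show that this tree cannot attain our bound.

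Our construction combines known ingredients. The cuts are those of the Mondrian process [17] and of random cut trees [11], whose collision probabilities are given in [5] and whose geometry is studied further in [10]. Balancing a tree by testing membership in a box is the centroid shrink of Arya et al. [4]. Refining a random hash until its bucket is small is the idea of LSH Forest [6, 3], and counting expected collisions from the list of distances is standard in hashing, for example in [1]. The lower bounds build on the use of isoperimetry and description length in [15, 2]. Our contribution is the failure bound for a single balanced tree and the proof of its optimality.

Section 2 describes the data structure and section 3 analyzes it. Section 4 proves the lower bounds, section 5 returns to Cauchy projections, and section 6 concludes.

## 2 Partition trees guided by random cuts

We first describe an auxiliary tree, which may be very deep, and then derive a balanced tree from it. Throughout, $X$ is a set of $n>n_0\ge1$ distinct points and $k=\lceil n_0/6\rceil$.

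### 2.1 Random cuts

A *cut* is a pair $(j,\theta)\in\{1,\dots,d\}\times\mathbb R$. It sends a point $z$ left if $z_j\le\theta$ and right otherwise. We measure a set of cuts by its total length over all coordinates. The set $I(y,z)$ of cuts that separate $y$ from $z$ then has measure $\|y-z\|_1$. For a finite set $P$, let
$$C(P)=\{(j,\theta):\min_{y\in P}y_j\le\theta<\max_{y\in P}y_j\}$$
be the set of cuts that split $P$.

The *guide tree* is the random cut tree of [11]. Its root holds $X$. A node holding a set $P$ with $|P|\ge2$ is split by a fresh cut drawn uniformly from $C(P)$. The points of $\mathbb R^d$ routed through a node $v$ form an axis-parallel box $B_v$, possibly unbounded.

### 2.2 Guided partition trees

The *guided partition tree* is built by drawing one guide tree and calling MakeTree$(X)$. The recursion is the usual one. All of its splitting rules are taken from the same guide tree.

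**Algorithm 1** Guided Partition Tree

```
function MakeTree(S)
1: if |S| ≤ n0 then return a leaf storing S
2: B = ChooseRule(S)
3: return (B, MakeTree(S ∩ B), MakeTree(S \ B))
```

**Algorithm 2** Function ChooseRule for the Guided Partition Tree

```
function ChooseRule(S)
1: v = root of the guide tree
2: while |S ∩ B_v| > 2|S|/3 do
3:     v = a child w of v maximizing |S ∩ B_w|
4: return B_v
```

A query follows the box tests to a leaf and returns the closest point stored there.

**Lemma 2.1.** *The guided partition tree has depth at most $\lceil\log_{3/2}(n/n_0)\rceil$. If it sends a point $q$ and a data point $x$ to different leaves, then their paths in the guide tree diverge at a node holding at least $2k$ data points.*

*Proof.* The loop in Algorithm 2 terminates, since $|S|\ge2$ and each leaf of the guide tree holds one point. Each step retains at least half of the current points. The returned box therefore satisfies $|S|/3<|S\cap B_v|\le2|S|/3$, which gives the depth bound.

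If $q$ and $x$ reach different leaves, some returned box $B_v$ contains exactly one of them. Their guide paths then diverge at a proper ancestor $u$ of $v$. The node $v$ holds more than $n_0/3$ data points, and $u$ holds at least one more. The claim follows from $n_0/3+1>2k-1$. □

A box is stored in $O(d)$ words and tested in $O(d)$ time. So the space is $O(nd)$ and the query time is $O(d\log(n/n_0)+dn_0)$, as for an RP tree.

Construction takes $O(nd\log^2n)$ time. To build the guide tree, keep the points of each node in $d$ search trees, one per coordinate. Find the smaller side of a cut by scanning from both ends, and move it into new search trees. Each point moves at most $\log_2n$ times. Each call of MakeTree then costs $O(d|S|)$, excluding recursion, if it receives the guide tree restricted to $S$ with non-branching paths contracted.

## 3 Analysis of guided partition trees

Fix a query $q$. Order the data as $x_{(1)},x_{(2)},\dots$ by increasing distance $r_m=\|q-x_{(m)}\|_1$. The analyses in [9, 18] charge each level of the tree separately. Lemma 2.1 lets us treat the whole path at once.

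### 3.1 When do random cuts separate a query from a data point?

Fix $x\in X$ and put $\rho=\|q-x\|_1$. We may assume $\rho>0$, since equal points are never separated. Let $E$ be the event that the guide paths of $q$ and $x$ diverge at a node holding at least $2k$ data points.

Let cuts from $C(X\cup\{q\})$ arrive over time as a Poisson process of unit intensity. A set of cuts of measure $s$ has no arrival up to time $t$ with probability $e^{-ts}$. Define two counts:

- $Q_t$ is the number of $y\in X$ with no arrival in $I(q,y)$ up to time $t$.
- $N_t$ is the number of $y\in X$ with no arrival in $I(q,y)\setminus I(q,x)$ up to time $t$.

**Proposition 3.1.** *We have*
$$\Pr(E)\le\rho\int_0^\infty\Pr(Q_t\ge2k)\,dt\qquad\text{and}\qquad\Pr(E)\le1-\exp\Big(-\rho\int_0^\infty\Pr(N_t\ge2k)\,dt\Big).$$

*Proof.* Let $P_t$ be the set of data points not separated from $x$ by any arrival up to time $t$. This set changes exactly when a cut from $C(P_t)$ arrives. Given the past, that cut is uniform in $C(P_t)$. Hence the cuts that change $P_t$ have the law of the cuts on the guide path of $x$, and we identify the two sequences.

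Let $\tau$ be the first arrival time in $I(q,x)$, and let $T=\inf\{t:N_t<2k\}$. These times depend on disjoint sets of cuts, so they are independent. The time $\tau$ is exponential with rate $\rho$. For $t<\tau$ we have $|P_t|=Q_t=N_t$.

On $E$, some cut of $I(q,x)$ arrives while the cell of $x$ still holds at least $2k$ points. Thus $N_t\ge2k$ for all $t<\tau$, and so $\tau\le T$. By Jensen's inequality,
$$\Pr(E)\le\Pr(\tau\le T)=1-\mathbb Ee^{-\rho T}\le1-e^{-\rho\,\mathbb ET}.$$
Since $T>t$ exactly when $N_t\ge2k$, this is the second bound. For the first, independence gives
$$\Pr(\tau\le T)=\int_0^\infty\rho e^{-\rho t}\Pr(N_t\ge2k)\,dt=\rho\int_0^\infty\Pr(\tau>t,\ N_t\ge2k)\,dt,$$
and $N_t=Q_t$ when $\tau>t$. □

### 3.2 Estimating the separation probability

Both integrals are handled by one calculation. For $a\ge e$, write $\kappa_a=1+2/\sqrt a$.

**Lemma 3.2.** *For each $t>0$, let $Z_t$ count how many of $n$ events occur. Suppose that for $m>k$ the $m$-th event has probability at most $e^{-ts_m}$, where $s_m>0$. Then, whatever the dependence between the events,*
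$$\int_0^\infty\Pr(Z_t\ge2k)\,dt\le\kappa_a\lambda,\qquad\lambda=\max_{k<m\le n}\frac{\ln(am/k)}{s_m}.$$

*Proof.* If $Z_t\ge2k$, at least $k$ events of index greater than $k$ occur. For $t=u\lambda$ with $u>1$, Markov's inequality gives
$$\Pr(Z_t\ge2k)\le\frac1k\sum_{m>k}\Big(\frac{am}k\Big)^{-u}\le a^{-u}\int_1^\infty y^{-u}\,dy=\frac{a^{-u}}{u-1}.$$
For $u\le1+a^{-1/2}$ we bound the probability by 1. The integral is therefore at most
$$\lambda\Big(1+a^{-1/2}+\sqrt a\int_1^\infty a^{-u}\,du\Big)=\lambda\Big(1+\frac1{\sqrt a}+\frac1{\sqrt a\ln a}\Big)\le\kappa_a\lambda.\qquad\square$$

**Corollary 3.3.** *For every $x\in X$ and $a\ge e$, the probability that $x$ is not in the leaf reached by $q$ is at most*
$$\kappa_a\|q-x\|_1\max_{k<m\le n}\frac{\ln(am/k)}{r_m}.$$

*Proof.* Combine Lemma 2.1, the first bound of Proposition 3.1, and Lemma 3.2 with $Z_t=Q_t$ and $s_m=r_m$. □

### 3.3 A new potential function and the failure probability

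Define
$$\Psi_a=\max_{k<m\le n}\frac{r_1}{r_m}\ln\frac{am}k,\qquad\Psi=\Psi_4.$$
Our main result bounds the failure probability by this potential.

**Theorem 3.4.** *For every data set, every query and every $a\ge e$, the guided partition tree misses $x_{(1)}$ with probability at most $(1+2/\sqrt a)\Psi_a$. In particular, it fails with probability at most $2\Psi$. If $r_{k+1}>r_1$, it also succeeds with probability at least*
$$\exp\Big(-\kappa_a\max_{k<m\le n}\frac{r_1}{r_m-r_1}\ln\frac{am}k\Big).$$

*Proof.* The first claim is Corollary 3.3 with $x=x_{(1)}$, and $\kappa_4=2$. For the last claim, the set $I(q,x_{(m)})\setminus I(q,x_{(1)})$ has measure at least $r_m-r_1$. Apply Lemma 3.2 with $Z_t=N_t$ and $s_m=r_m-r_1$, then the second bound of Proposition 3.1 and Lemma 2.1. □

The last bound remains informative when $\Psi>1$. Its reciprocal bounds the number of independent trees needed for constant success probability.

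We next compare $\Psi$ with the earlier potentials. The sums below run over the sizes $M=\lceil(3/4)^in\rceil$ with $0\le i\le\log_{4/3}(n/n_0)$.

**Proposition 3.5.** *There is an absolute constant $C$ such that, for $n_0\ge2$ and every input with $r_1>0$,*
$$\Psi\le C\Big(\sum_M\tilde\Phi_M\Big)^2\qquad\text{and}\qquad\Psi\le C\sum_M\Phi_M.$$

*Proof.* Fix $m>k$ and put $b=\sqrt{r_1/r_m}$. Then $\tilde\Phi_M\ge b(\min(M,m)-1)/M$. Each level with $M\le m$ contributes at least $b/2$, and there are at least $\lfloor\log_{4/3}(m/n_0)\rfloor$ such levels. The last level has $M\le8k$, so it always contributes at least $b/8$.

Since $\ln(4m/k)\le\ln24+\ln(m/n_0)$, it follows that $b\ln(4m/k)=O(\sum_M\tilde\Phi_M)$. Squaring and using $\ln(4m/k)\ge1$ proves the first claim. The second follows in the same way with $b=r_1/r_m$, without squaring. □

Thus $2\Psi$ is always at most a constant times the square of (1), and it can be far smaller. If $r_m=c\,r_1\ln(4m/k)$ for $m>k$, then our tree fails with probability at most $2/c$ for every $n$, whereas (1) is $\Omega(\sqrt{\ln(n/n_0)/c})$.

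We now turn to random data. A probability measure $\mu$ is *doubling of dimension $d_0$* on a set $\mathcal X$ if $\mu(B(q,2r))\le2^{d_0}\mu(B(q,r))$ for all $q\in\mathcal X$ and $r>0$. Here $B(q,r)$ is the closed $\ell_1$ ball.

**Lemma 3.6.** *Let $\mu$ be non-atomic and doubling of dimension $d_0\ge1$ on $\mathcal X$. Fix $q\in\mathcal X$ and draw the data i.i.d. from $\mu$. There is a random variable $W$ with $\Pr(W\ge w)\le2e^{-w/4}$ for all $w$, such that $r_1/r_m\le2(W/m)^{1/d_0}$ for all $m$.*

*Proof.* Let $F(r)=\mu(B(q,r))$ and $F^{-1}(u)=\inf\{r:F(r)\ge u\}$. We may write $r_m=F^{-1}(U_m)$, where $U_1<\dots<U_n$ are uniform order statistics. If $F(r)<u$, then $F(2r)<2^{d_0}u$. Hence $F^{-1}(2^{d_0}u)\ge2F^{-1}(u)$, and iteration gives $r_1/r_m\le2(U_1/U_m)^{1/d_0}$.

Put $W_m=mU_1/U_m$ and $W=\max_mW_m$. The ratios $U_j/U_{j+1}$ are independent with means $j/(j+1)$, so $(W_m)$ is a martingale. The ratio $U_1/U_n$ is distributed as the minimum of $n-1$ uniform variables. Thus $\Pr(W_n>w)\le e^{-w/2}$ and $\mathbb Ee^{W_n/4}\le2$. Doob's maximal inequality for $e^{W_m/4}$ gives the tail bound. □

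**Theorem 3.7.** *Under the assumptions of Lemma 3.6, let $0<\delta<1$. With probability at least $1-\delta$ over the data, the guided partition tree fails with probability at most*
$$\frac32\,d_0\Big(\frac{96\ln(2/\delta)}{n_0}\Big)^{1/d_0}.$$
*Averaged over the data, it fails with probability at most $\frac32d_0(168/n_0)^{1/d_0}$.*

*Proof.* We have $y^{-1/d_0}\ln y\le d_0/e$ for all $y>0$. Taking $y=4m/k$ and using Lemma 3.6,
$$2\Psi\le\frac{4d_0}e\Big(\frac{4W}k\Big)^{1/d_0}\le\frac32d_0\Big(\frac{24W}{n_0}\Big)^{1/d_0}.$$
With probability at least $1-\delta$ we have $W\le4\ln(2/\delta)$. The averaged bound follows from $\mathbb EW\le4+4\ln2<7$ and Jensen's inequality. □

Leaves of size $O(d_0/\varepsilon)^{d_0}$ therefore suffice for failure probability $\varepsilon$. Theorem 3.6 of [18] requires at least $\Omega(d_0/\varepsilon)^{2d_0}$.

Other norms can be handled by the classical embedding into $\ell_1$ through stable variables (see [13]).

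**Corollary 3.8.** *Fix $1<p\le2$ and compute $\Psi$ from $\ell_p$ distances. After a random linear map to $D=O_p(\log n)$ dimensions, the leaf of the query in the guided partition tree misses the exact $\ell_p$ nearest neighbor with probability $O_p(\Psi)$.*

*Proof.* Assume $r_1>0$. Fix $b\in(1,p)$ with conjugate exponent $b'$, and put $D=\lceil2\max(b',\ln n)\rceil$. Let $G$ be a $D\times d$ matrix of independent copies of a symmetric $p$-stable variable $Z$. The images of the data are almost surely distinct. Each ratio $\xi_m=\|G(q-x_{(m)})\|_1/(Dr_m)$ is distributed as the mean of $D$ independent copies of $|Z|$.

Let $\xi=\min_m\xi_m$. The $m$-th smallest distance after the map is at least $D\xi r_m$. Corollary 3.3 therefore bounds the probability by $2\Psi\,\mathbb E[\xi_1/\xi]$.

Since $Z$ has a bounded density, $K=\mathbb E|Z|^{-1/2}$ is finite. The arithmetic-geometric mean inequality gives $\mathbb E\xi_m^{-D/2}\le K^D$, so $\mathbb E\xi^{-D/2}\le nK^D$. By the inequalities of Hölder and Minkowski,
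$$\mathbb E[\xi_1/\xi]\le(\mathbb E|Z|^b)^{1/b}(nK^D)^{2/D}\le eK^2(\mathbb E|Z|^b)^{1/b}<\infty.\qquad\square$$

The leaf is scanned using the original distances, and the query time is $O_p((d+\log n)\log n+dn_0)$. By Proposition 3.5, the case $p=2$ improves the order of the RP tree bound in [9].

## 4 Lower bounds

A tree whose rules are unions of Voronoi cells never fails, so a lower bound must limit the rules. Fix integers $h,s\ge1$ and any family of at most $2^s$ Borel subsets of $\mathbb R^d$, such as all the rules that an implementation can store in $s$ bits.

Call a binary tree *admissible* if its depth is at most $h$ and each internal node tests membership in a set of the family. It *fits* a data set if each leaf receives at most $n_0$ data points. The choice of tree may depend on the data in any way. In this section $C$ is a sufficiently large absolute constant.

We use Hoeffding's inequality and the Chernoff bounds
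$$\Pr(Z\le(1-\varepsilon)\mathbb EZ)\le e^{-\varepsilon^2\mathbb EZ/2},\qquad\Pr(Z\ge2\mathbb EZ)\le e^{-\mathbb EZ/3}$$
for a sum $Z$ of independent $[0,1]$ variables. We also use two facts about the cube (see [16]). Let $A\subseteq\{0,1\}^d$ have density $\lambda>0$, and let $x$ be uniform in $A$.

- *Edge isoperimetry.* Flipping one uniformly chosen bit of $x$ leaves $A$ with probability at least $\log_2(1/\lambda)/d$.
- *Small-set expansion.* Flipping each bit independently with probability $\eta\le1/2$ stays in $A$ with probability at most $\lambda^{\eta/(1-\eta)}\le\lambda^\eta$.

### 4.1 From expansion to failure

A *run* is the union of the regions of consecutive leaves of an admissible tree. The union of all leaves up to a given leaf is determined by the rules and directions on the path to that leaf. Including the empty set, there are at most $2^{(s+1)h+1}$ such unions over all admissible trees. Each run is a difference of two of them, so there are at most $2^{6sh}$ runs.

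**Lemma 4.1.** *Let $0<\alpha,\varepsilon<1$, and let $(x,q)$ be a random pair with $x\sim\nu$. Suppose that $\Pr(q\notin A\mid x\in A)\ge\varphi$ whenever $0<\nu(A)\le3\alpha$. Draw $M$ independent pairs, where $\varepsilon^2M\alpha\varphi\ge14sh$. With probability at least $0.9$, every admissible tree whose leaves all have $\nu$-measure at most $\alpha$ separates at least $(1-\varepsilon)\varphi M$ of the pairs.*

*Proof.* Fix a run $A$ with $\alpha\le\nu(A)\le3\alpha$. Except with probability $e^{-7sh}$, at least $(1-\varepsilon)\varphi M\nu(A)$ pairs have $x\in A$ and $q\notin A$. Since $2^{6sh}e^{-7sh}<0.1$, with probability at least $0.9$ this holds for all such runs.

Given a tree, scan its leaves from left to right. Close a run as soon as its measure reaches $\alpha$, and attach any remainder to the last run. These runs partition $\mathbb R^d$ and have measures in $[\alpha,3\alpha]$. Summing over them proves the lemma. □

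### 4.2 The potential function is optimal

The next instances lie in $\{0,1\}^d$, so only the restrictions of the rules to the cube matter. All halfspaces and boxes, with arbitrary real parameters, are then covered by $s=O(d^2)$.

**Theorem 4.2.** *Let $n\ge12n_0$. In each case below there is a set of $n$ points on which every distribution over admissible trees fitting it has a query as stated.*

*(a) If $c\ge2$, $d\ge Cc\ln n$ and $n_0\ge Cshc$, some query with $r_2\ge cr_1$ fails with probability at least $C^{-1}\min\{1,\ln(n/n_0)/c\}$.*

*(b) If $0<\varepsilon\le1/2$, $d\ge C\varepsilon^{-2}\ln n$ and $n_0\ge C\varepsilon^{-2}shd$, some query with $r_1=1$ and $r_2\ge(1-\varepsilon)d/2$ fails with probability at least $(1-\varepsilon)\log_2(n/(6n_0))/d$.*

*Proof.* Draw $x_1,\dots,x_n$ independently from the uniform measure $\nu$ on the cube, and put $\alpha=2n_0/n$. A run of measure greater than $\alpha$ receives at most $n_0$ points with probability at most $e^{-n_0/4}$. By a union bound, with probability at least $0.9$ every leaf of every admissible tree fitting the data has measure at most $\alpha$.

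For (a), obtain $q_i$ from $x_i$ by flipping each bit with probability $\eta=1/(16c)$. By small-set expansion, Lemma 4.1 applies with $M=n$, $\varepsilon=1/2$ and
$$\varphi=1-(6n_0/n)^\eta\ge\tfrac12\min\{1,\eta\ln(n/(6n_0))\}.$$
With probability at least $0.9$, all pairwise distances in the data are at least $d/4$ and all $\|q_i-x_i\|_1$ are at most $d/(8c)$. Each $q_i$ then has $x_i$ as its unique nearest neighbor, and $r_2\ge cr_1$. Also $\ln(n/(6n_0))\ge\frac14\ln(n/n_0)$.

For (b), obtain $q_i$ by flipping one random bit of $x_i$. By edge isoperimetry, Lemma 4.1 applies with $\varphi=\log_2(n/(6n_0))/d\ge1/d$. Except with probability $n^2e^{-\varepsilon^2d/8}\le0.1$, all pairwise distances in the data are at least $(1-\varepsilon/2)d/2$. Each $q_i$ then has $r_1=1$ and $r_2\ge(1-\varepsilon)d/2$.

In either case, fix an outcome in which all three events hold. Every admissible tree fitting the data fails on at least a $(1-\varepsilon)\varphi$ fraction of the $q_i$. Averaging over the distribution of trees gives the required query. □

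Part (a) shows that the individual terms of $\Psi$ are needed. Prescribe any ratios $2\le\gamma_2\le\dots\le\gamma_n$. Apply (a) to $m$ points with $c=\gamma_m$, and add $n-m$ very distant points. The resulting input has $r_j\ge\gamma_jr_1$ for all $j\ge2$. It forces failure probability $\Omega(\min\{1,\ln(m/n_0)/\gamma_m\})$ whenever the size conditions of (a) hold.

Part (b) concerns the leading constant. On its instances, Theorem 3.4 gives the upper bound $2\kappa_a\ln(6an/n_0)/((1-\varepsilon)d)$. Let $d=\lceil\ln^2n\rceil$, let $s$, $h$ and $n_0$ be polylogarithmic in $n$, and let $\varepsilon\to0$ and $a\to\infty$ slowly. The ratio of the upper bound to the lower bound then tends to $\ln4$.

### 4.3 The rate for doubling measures is optimal

In the next theorem, a procedure that produces no admissible tree fitting its sample is counted as failing.

**Theorem 4.3.** *Let $d_0$ be a positive integer. Suppose that $n_0\ge d_0^{d_0}$, $d\ge65n_0^{1/d_0}$ and $2^{d_0/2}\ge Csh\,n_0^{1/d_0}$. There are a sample size $n$, a finite set $\mathcal X$ and a non-atomic measure $\mu$, doubling of dimension $d_0$ on $\mathcal X$, with the following property. Every procedure for fitting an admissible tree to $n$ i.i.d. points from $\mu$ fails on some $q\in\mathcal X$ with probability at least $C^{-1}d_0n_0^{-1/d_0}$, over the sample and the tree.*

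*Proof.* The hypotheses force $d_0$ to be large. Put $M=2^{d_0}$ and $\alpha=M^{-1/2}$. Choose the integer $J$ with $M^{J-2}<n_0\le M^{J-1}$, and set $n=M^J$ and $D=2^{J+4}$. Then $32d_0\le D<64n_0^{1/d_0}$. We work in $\{0,1\}^D\times[0,\frac14]\subset\mathbb R^d$, with its uniform probability measure $\nu$.

*The measure.* Draw $q_i=(z_i,u_i)$ independently from $\nu$ for $1\le i\le M$, and let $\mathcal X=\{q_1,\dots,q_M\}$. For $0\le j\le J$, obtain $y_{ij}$ from $z_i$ by flipping a uniformly chosen set of $2^j-1$ bits. Cluster $i$ consists of the segments $L_{ij}=\{y_{ij}\}\times[0,\frac14]$. Let $\mu$ be a mixture of the uniform measures on all these segments, with weights chosen so that $L_{i0},\dots,L_{ij}$ have total weight $M^{j-J-1}$.

*Doubling.* Except with probability $M^2e^{-D/8}\le0.02$, the $z_i$ are at pairwise distance at least $D/4$. Assume this, and consider $B(q_i,2r)$.

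- If it meets another cluster, then $2r>3\cdot2^J$. So $B(q_i,r)$ contains all of cluster $i$, which has mass $1/M$.
- Otherwise, suppose the last segment it meets is $L_{ij}$ with $j\ge1$. Then $r\ge2^{j-1}-\frac12$, so $B(q_i,r)$ contains $L_{i0},\dots,L_{i,j-1}$.
- If it meets only $L_{i0}$, its mass is at most twice that of $B(q_i,r)$.

In each case the ratio of masses is at most $M=2^{d_0}$.

*Leaves are small.* For a set $A$, let $f_A(y)$ be the fraction of $\{y\}\times[0,\frac14]$ lying in $A$. Fix a run with $\nu(A)>\alpha$. The points $y_{iJ}$ are independent and uniform, so $\sum_if_A(y_{iJ})\ge\alpha M/2$ except with probability $e^{-\alpha M/8}$. Each $L_{iJ}$ has weight at least $1/(2M)$, so in that case $\mu(A)\ge\alpha/4$. Then, except with probability $e^{-n\alpha/32}$, the run receives at least $n\alpha/8>n_0$ sample points. By a union bound, with probability at least $0.98$ all leaves of all admissible trees fitting the sample have $\nu$-measure at most $\alpha$.

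*Nearest neighbors.* Generate each sample point by choosing a label $(i,j)$ and then a uniform point of $L_{ij}$. The labels are independent of the queries and of the positions of the segments. Call $i$ *good* if the label $(i,0)$ does not occur and $(i,1)$ occurs exactly once. This has probability $(1-1/M)(1-1/n)^{n-1}\ge1/3$. Hence, with probability at least $1/5$, at least $M/6$ indices are good.

For good $i$, let $x_i$ be the sample point with label $(i,1)$. When the clusters are separated as above, $x_i$ is the unique nearest neighbor of $q_i$. Given the labels, the good pairs $(x_i,q_i)$ are i.i.d. Each has $x_i\sim\nu$, and $q_i$ arises from $x_i$ by flipping one random bit and resampling the last coordinate.

*Expansion.* Let $0<\nu(A)\le3\alpha$. Let $H=\{y:f_A(y)>1/2\}$, which has density $\lambda\le2\nu(A)\le6\alpha$. For a uniform directed edge $(y,z)$ of the cube,
$$\Pr(x_i\in A,\ q_i\notin A)=\mathbb E\big[f_A(y)(1-f_A(z))\big]\ge\tfrac12\mathbb E\big[f_A(y)\mathbf 1_{z\notin H}\big].$$
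If $\lambda\le\nu(A)/2$, the right side is at least $\frac12(\nu(A)-\lambda)\ge\nu(A)/4$. Otherwise, by edge isoperimetry, it is at least
$$\tfrac14\Pr(y\in H,\ z\notin H)\ge\frac{\nu(A)\log_2(1/(6\alpha))}{8D}\ge\frac{\nu(A)\,d_0}{32D}.$$
So, given labels with at least $M/6$ good indices, Lemma 4.1 applies to the good pairs with $\varphi=d_0/(32D)$ and $\varepsilon=1/2$.

All the events above hold together with probability at least $0.2\cdot0.9-0.04>0.1$. We can therefore fix a doubling pair $(\mu,\mathcal X)$ for which they hold with probability at least $0.1$ over the sample. On these samples, every admissible fitting tree fails on at least $\varphi M/12$ queries. Hence some query fails with probability at least $\varphi/120=\Omega(d_0n_0^{-1/d_0})$. □

A tree that fits one leaf size fits every larger one. So for a small fixed $\varepsilon$, large $d_0$ and $sh\le2^{d_0/3}$, failure probability $\varepsilon$ requires leaves of size $\Omega(d_0/\varepsilon)^{d_0}$. This matches Theorem 3.7.

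## 5 Cauchy projections revisited

The tree of [18] splits a cell of $m$ points using a vector $U$ of independent standard Cauchy variables. Its rule is $U^\top z\le v$, where $v$ is the $\lceil\beta m\rceil$-th smallest projection and $\beta$ is uniform in $[1/4,3/4]$.

The three-point estimate behind (1) was obtained numerically, after placing $x-q$ on a coordinate axis. Since $U$ is not rotation invariant, the general case needs a separate argument. The following one also gives a better order.

**Proposition 5.1.** *Let $r=\|q-x\|_1/\|q-y\|_1\in(0,1]$. The probability that $U^\top y$ lies strictly between $U^\top q$ and $U^\top x$ is at most $\psi(r)=er\ln(e/r)$.*

*Proof.* Translate $q$ to the origin. Write $U_j=G_j/|H_j|$ with independent standard normal variables, and put
$$W_j=H_j^{-2},\qquad A=\sum_jx_j^2W_j,\qquad B=\sum_jy_j^2W_j.$$
The $W_j$ are positive $\frac12$-stable. So $A$ has the law of $\|x\|_1^2W_1$, and $B$ has the law of $\|y\|_1^2W_1$.

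Given $W$, the projections are Gaussian projections of vectors $x',y'$ of Euclidean lengths $\sqrt A,\sqrt B$. The event says that $G^\top y'$ and $G^\top(y'-x')$ have opposite signs. If $A<B$, its probability is the angle between $y'$ and $y'-x'$ divided by $\pi$, which is at most $\pi^{-1}\arcsin\sqrt{A/B}\le\sqrt{A/B}$. In all cases the conditional probability is therefore at most $(A/B)^{\theta/2}$, for any $0\le\theta<1$.

Harris's inequality [12] states that an increasing and a decreasing function of independent variables are nonpositively correlated. Both $A$ and $B$ increase with $W$, so
$$\mathbb E(A/B)^{\theta/2}\le\mathbb EA^{\theta/2}\,\mathbb EB^{-\theta/2}=r^\theta\,\mathbb E|U_1|^\theta=\frac{r^\theta}{\cos(\pi\theta/2)}\le\frac{r^\theta}{1-\theta}.$$
Take $\theta=1-1/\ln(e/r)$, for which $r^\theta\le er$. □

**Theorem 5.2.** *For $n_0\ge8$ and $r_1>0$, the Cauchy tree fails with probability at most*
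$$16\sum_{j=1}^n\frac{\psi(r_1/r_j)}{\max(j,n_0)}.$$

*Proof.* Consider a cell of $m>n_0$ points on the path of $x_{(1)}$. Almost surely, its split separates $q$ from $x_{(1)}$ only if $v$ is the projection of $x_{(1)}$ or of a point projected strictly between the two. Given $U$, each point supplies $v$ with probability at most $2/m$. The function $\psi$ is increasing on $(0,1]$ and $\psi(1)\ge1$. So the separation probability at this cell is at most $\frac2m\sum_{j\le m}\psi(r_1/r_j)$.

Each cell on the path holds at most $7/8$ of the points of its parent. Hence, along any path, the coefficients of $\psi(r_1/r_j)$ sum to at most $16/\max(j,n_0)$. □

The logarithm in $\psi$ is necessary. In the plane, take $q=0$, the point $(0,r)$ with $0<r<1$, and $N\ge4$ points on each of the segments $\pm[1,2]\times\{0\}$. Let $n_0=2N$, so that $\Psi=O(r)$. If $r|U_2|>2|U_1|$, the nearest neighbor projects beyond all other points. The root then separates it from $q$ with probability at least $1/2$. Since
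$$\Pr(r|U_2|>2|U_1|)\ge\int_1^{2/r}\frac1{\pi u^2}\cdot\frac{ru}4\,du=\frac{r\ln(2/r)}{4\pi},$$
the Cauchy tree fails with probability $\Omega(r\ln(1/r))$. The guided tree fails with probability $O(r)$.

## 6 Conclusion

A balanced tree that takes all its rules from one random cut tree finds the exact $\ell_1$ nearest neighbor except with probability $2\Psi$. This is at most a constant times the square of the earlier bound, at the same order of space and query time. In the parameter ranges of section 4, both the potential and the rate $d_0n_0^{-1/d_0}$ for doubling measures are optimal up to constants. Our results are theoretical, and we have not evaluated the tree experimentally. The remaining factor $\ln4$ in the leading constant, and the optimal potential for the Euclidean norm, are left open.
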